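\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage{algpseudocode}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newcommand{\up}{{\uparrow}}
\newcommand{\pre}{\mathit{pre}}
\newcommand{\Snd}{\mathit{Snd}}
\newcommand{\Rcv}{\mathit{Rcv}}
\newcommand{\Back}{\mathit{Back}}
\newcommand{\RBN}{\mathit{RBN}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\msg}[1]{\mathsf{#1}}

\title{Counting Properties and Partial Reconfiguration in\\ Well-Structured Broadcast Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Coverability is known to be decidable for broadcast networks of well-structured processes when the message alphabet is finite and all links can be reconfigured. We strengthen this theorem in two directions, for processes satisfying standard effectiveness assumptions. First, with all links reconfigurable, we compute the set of all configurations that can reach a given \emph{counting set}. Such a set requires some nodes to cover given states and all other nodes to lie in a given upward-closed set. This decides synchronization, also with leaders, and it holds for infinite, effectively well-quasi-ordered message alphabets. Second, we let each link be either static or reconfigurable, and we classify the classes of topologies that are closed under taking subgraphs and smoothing nodes of degree two. For processes that never block a reception, coverability over such a class is decidable if its paths have bounded length or if it contains all reconfigurable trees. Over every other such class it is undecidable, already for finite-state processes.
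\end{abstract}

\section{Introduction}

A distributed system can have infinitely many configurations for two reasons: its agents may have unbounded memory, and their number may be unknown. The theory of \emph{well-structured transition systems} \cite{ACJT,FS} deals with the first difficulty by means of a well-quasi-order that is compatible with the transitions. Parameterized verification deals with the second by asking whether a property holds for networks of every size.

Broadcast networks, due to Delzanno, Sangnier and Zavattaro \cite{DSZ10}, are a standard model for parameterized verification. Identical agents occupy the nodes of a graph, and a message is heard by the neighbours of its sender. The \emph{coverability} problem asks whether, in some network, some agent can reach a given state. For finite-state agents on static graphs it is undecidable, but it becomes decidable on graphs with bounded paths and on cliques \cite{DSZ10,DSZ11}. The exact complexity for bounded paths was determined in \cite{BS26}. If links can be reconfigured at will, coverability is in polynomial time \cite{DSTZ12}. The same states are coverable if the graph is arbitrary but fixed and messages can be lost \cite{DSZ12,BBM21}. For reconfigurable networks of finite-state agents one can also decide the reachability of constraints on the number of agents in each state \cite{DSTZ12,BGW22}. An example is \emph{synchronization}, which asks that all agents reach a target.

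Balasubramanian \cite{Bal18} introduced networks whose agents are themselves well-structured systems. He proved that coverability is decidable under arbitrary reconfiguration, and on static topologies that are cliques, have bounded paths, or have bounded diameter and degree. The journal version \cite{Bal21} also treats pushdown agents under reconfiguration, and Guillou, Mascle and Waldburger \cite{GMW24} decide coverability for finite control with registers holding identifiers, when a message carries one identifier. To our knowledge, two questions have remained open. Can the counting properties be decided for well-structured agents? And which links must be reconfigurable for coverability to be decidable?

In this paper we answer the first question positively. For every effective well-structured process, the configurations of the reconfigurable network that can reach a counting set form a counting set, which we compute (Theorem~\ref{thm:counting}). The reconfiguration theorem of \cite{Bal18} follows by taking a finite alphabet and a target that constrains a single node. Our theorem also gives synchronization and, when there are finitely many initial states, networks with leaders and a computable cutoff. Moreover, the messages may come from an infinite well-quasi-order, so that agents can exchange counter values, for instance. The saturation algorithm of \cite{Bal18} needs a finite alphabet in order to terminate.

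We answer the second question for all classes of topologies with static and reconfigurable links that are closed under subgraphs and smoothing, that is, under topological minors. Assuming that receptions never block, coverability is decidable exactly when the class has bounded paths or contains all reconfigurable trees (Theorem~\ref{thm:class}). So among these classes, the reconfiguration theorem and the bounded path theorem of \cite{Bal18} exhibit the only two reasons for decidability. The undecidable classes lie between the two. With all links reconfigurable, the problem is decidable on forests of stars, undecidable on graphs of pathwidth at most one, and decidable again on all forests.

We borrow several ideas. Counting sets come from the finite-state theory \cite{DSTZ12,BGW22}. Higman's lemma was used by La Torre, Muscholl and Walukiewicz \cite{LMW15} to summarize infinite-state contributors in the safety analysis of shared-memory systems. Properties that constrain all pushdown contributors of such systems were studied in \cite{FMW16}. The two decidable cases of our classification adapt arguments from \cite{DSZ10,Bal18}. Arranging nodes in a line and disabling those that detect a surplus neighbour goes back to \cite{DSZ10}. That test fails on reconfigurable links, and the main work in our undecidability proof is to replace it.

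\section{Well-structured broadcast networks}

This section fixes the notation for well-quasi-orders and defines the networks that we study. They extend those of \cite{Bal18} by ordered messages and by two kinds of links.

\subsection{Well-quasi-orders and well-structured systems}

A quasi-order is a \emph{well-quasi-order} (wqo) if every infinite sequence $x_0,x_1,\dots$ has indices $i<j$ with $x_i\le x_j$. We write $\up B$ for the set of elements above some element of $B$, where ``above'' includes equality. In a wqo, every upward-closed set equals $\up B$ for a finite set $B$, called a \emph{basis}, and every increasing chain of upward-closed sets is eventually constant. Upward-closed sets are always given by bases.

Finite products of wqos are wqos. For words over a wqo, write $u\sqsubseteq w$ if $w$ has a subsequence of the same length as $u$ that is letterwise above $u$. This is a wqo by Higman's lemma \cite{Hig52}. Consequently finite multisets are a wqo, where $C\le C'$ if an injection maps each element of $C$ to an element of $C'$ above it.

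For a transition relation $\to$, let $\pre(U)$ and $\pre^*(U)$ be the sets of elements that reach $U$ in one step and in any number of steps, respectively.

\begin{theorem}[\cite{ACJT,FS}]\label{thm:wsts}
Let $\to$ be a relation on a set with a decidable wqo. Suppose that $x\to y$ and $x\le x'$ imply $x'\to y'$ for some $y'\ge y$, and that a basis of $\pre(\up y)$ is computable from $y$. Then a basis of $\pre^*(\up y)$ is computable from $y$.
\end{theorem}

\subsection{Processes and networks}

\begin{definition}\label{def:process}
A \emph{process} $P$ consists of a wqo $S$ of states, a wqo $M$ of messages, a set $S_0\subseteq S$ of initial states, broadcasts $s\xrightarrow{!!m}t$ and receptions $s\xrightarrow{??m}t$, subject to two conditions.
\begin{itemize}
\item[(B)] If $s\xrightarrow{!!m}t$ and $s\le s'$, then $s'\xrightarrow{!!m'}t'$ for some $m'\ge m$ and $t'\ge t$.
\item[(R)] If $s\xrightarrow{??m}t$, $s\le s'$ and $m\le m'$, then $s'\xrightarrow{??m'}t'$ for some $t'\ge t$.
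\end{itemize}
The process is \emph{effective} if it comes with a basis of $S$ and with algorithms that
\begin{itemize}
\item decide both orders, and decide whether $\up s$ meets $S_0$;
\item compute a basis of the set of common upper bounds of a finite, possibly empty, set of messages;
\item compute, from $m$ and $t$, bases of the upward-closed sets
\begin{align*}
\Snd(m,t)&=\{s : s\xrightarrow{!!m'}t' \text{ for some } m'\ge m,\ t'\ge t\},\\
\Rcv(t)&=\{(s,m') : s\xrightarrow{??m'}t' \text{ for some } t'\ge t\}.
\end{align*}
\end{itemize}
It is \emph{complete} if every state has a reception for every message. It is \emph{finite-state} if $S$ and $M$ are finite and ordered by equality.
\end{definition}

When $M$ is finite and ordered by equality, these are the processes of \cite{Bal18}, and effectiveness asks for no more than is used there. If no basis of $S$ is given, one can adjoin a least state $\bot$ without transitions. Bases of $\Snd(m,\bot)$ and $\Rcv(\bot)$ then come from the minimal states enabling each transition, which \cite{Bal18} assumes to be computable.

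\begin{example}
Take a vector addition system with states, so that $S=Q\times\mathbb N^d$, and let $M=\Sigma\times\mathbb N^d$ with $\Sigma$ finite. We may add rules $(q,x)\xrightarrow{!!(a,x)}(q',x)$, which publish the current counters, and rules $(q,x)\xrightarrow{??(a,y)}(q',x+y)$, which add the received vector. The result is an effective process with infinitely many messages.
\end{example}

\begin{definition}
A \emph{topology} is a finite, nonempty, simple undirected graph in which each link is declared either \emph{static} or \emph{reconfigurable}. A \emph{configuration} $\gamma$ assigns a state to each node of a topology. It is \emph{initial} if all these states are in $S_0$.

For configurations on the same topology, there is a \emph{step} $\gamma\xrightarrow{m}\gamma'$ if there are a node $v$, the sender, and a set $Z$ of neighbours of $v$, the receivers, such that
\begin{enumerate}
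\item $Z$ contains every node joined to $v$ by a static link;
\item $\gamma(v)\xrightarrow{!!m}\gamma'(v)$, and $\gamma(u)\xrightarrow{??m}\gamma'(u)$ for all $u\in Z$;
\item all other nodes keep their states.
\end{enumerate}
A \emph{run} is a finite sequence of steps. Its \emph{trace} is the word formed by their messages.
\end{definition}

Thus a reconfigurable link can be switched on or off before each broadcast. If all links are static, we obtain the static networks of \cite{Bal18}. If the graph is complete and all links are reconfigurable, then any set of other nodes can receive a broadcast. This is the reconfiguration semantics of \cite{Bal18}, which we denote by $\RBN(P)$. We view its configurations as multisets of states and write $+$ for their union.

Both of our algorithms use the following computation. In it, configurations on one topology are compared node by node.

\begin{lemma}\label{lem:step}
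Let $P$ be effective, let $\gamma'$ be a configuration on a topology $G$, and let $K\subseteq M$ be finite. Consider the configurations on $G$ that have a step to a configuration above $\gamma'$, with a message above all elements of $K$. They form an upward-closed set with a computable basis.
\end{lemma}

\begin{proof}
Upward closure follows from (B) and (R). Choose a sender $v$ and an admissible set $Z$ of receivers. For each $u\in Z$ choose $(b_u,m_u)$ in the basis of $\Rcv(\gamma'(u))$. Choose $m$ in the basis of the common upper bounds of $K\cup\{m_u:u\in Z\}$, and $b_v$ in the basis of $\Snd(m,\gamma'(v))$. For all other nodes put $b_u=\gamma'(u)$.

There are finitely many choices. Each resulting configuration $(b_u)_u$ is in the set, since $b_v$ can broadcast some $m'\ge m$ and (R) applies to the receivers. Conversely, given a step from $\gamma$ as in the statement, each choice can be made below the state or message occurring in that step. The resulting configuration is then below $\gamma$.
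\end{proof}

\section{Counting problem for reconfiguration semantics}

In this section we fix an effective process $P$ and work in $\RBN(P)$. We give an algorithm that computes $\pre^*(T)$ for the following sets $T$.

\begin{definition}
Let $t=(t_1,\dots,t_p)$ be a nonempty tuple of states and let $X\subseteq S$ be upward-closed, possibly empty. The \emph{cube} $[t\mid X]$ consists of the configurations that have distinct nodes $v_1,\dots,v_p$ with states above $t_1,\dots,t_p$ respectively, such that the states of all other nodes lie in $X$. A \emph{counting set} is a finite union of cubes.
\end{definition}

\begin{example}\leavevmode
\begin{enumerate}
\item Reaching $[s\mid S]$ means covering $s$.
\item The union of the cubes $[b\mid X]$, over a basis of $X$, says that all nodes are in $X$. Reaching it is the synchronization problem.
\item If $\up s$ and $X$ are disjoint, then $[s\mid X]$ says that exactly one node is above $s$ and all others are in $X$, as at the end of a leader election.
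\item For finite-state processes we obtain the finite unions of sets given by lower and upper bounds on the number of nodes in each state. Up to the empty configuration, these are the counting sets of \cite{BGW22}.
\end{enumerate}
\end{example}

A cube need not be closed under adding nodes, so Theorem~\ref{thm:wsts} does not apply with the multiset order. For finite-state processes one gets around this by letting each additional node imitate an existing node in the same state. The analogous order for infinite $S$ requires every additional node to be above an existing one. This is not a wqo in general, because finite subsets of a wqo need not be well-quasi-ordered by reverse inclusion of their upward closures \cite{Jan99}. We therefore record what an additional node needs to \emph{hear} in order to finish. It turns out that finitely many words account for all states.

Fix a cube $T=[t^*\mid X]$ with $t^*\in S^p$. Let $W$ be the set of pairs $(s,w)\in S\times M^*$ for which $P$ has a sequence of transitions from $s$ into $X$ whose received messages form a word $z\sqsubseteq w$. The broadcasts in this sequence are unrestricted.

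\begin{lemma}\label{lem:W}
The set $W$ is upward-closed and has a computable basis.
\end{lemma}

\begin{proof}
Let $W_n$ consist of the pairs witnessed by at most $n$ transitions. It is upward-closed by (B) and (R). We have $W_0=X\times M^*$. A pair $(s,w)$ is in $W_{n+1}$ if and only if
\begin{itemize}
\item it is in $W_0$, or
\item $s\xrightarrow{!!m}s'$ for some $m$ and $s'$ with $(s',w)\in W_n$, or
\item $s\xrightarrow{??m}s'$ for some $m$ and some $(s',z)\in W_n$ with $mz\sqsubseteq w$.
\end{itemize}
A basis of $W_{n+1}$ is therefore obtained from a basis of $W_0$ by adding two families of pairs for each $(s',z)$ in the basis of $W_n$. The first consists of the pairs $(b,z)$ with $b$ in the basis of $\Snd(m,s')$ and $m$ in the basis of $M$. The second consists of the pairs $(b,mz)$ with $(b,m)$ in the basis of $\Rcv(s')$.

Since $S\times M^*$ is a wqo, we have $W_{n+1}=W_n$ for some $n$, and we can detect this by comparing bases. The recurrence then gives $W=W_n$.
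\end{proof}

\begin{lemma}\label{lem:listen}
Suppose that $\gamma$ has a run into $T$ with trace $w$, and that $(s,w)\in W$. Then $\gamma+s$ has a run into $T$ whose trace contains $w$ as a subsequence.
\end{lemma}

\begin{proof}
Take a sequence of transitions witnessing $(s,w)\in W$, and an embedding of its received word into $w$. By (B) and (R), we can replay the sequence from $s$ with each received message replaced by its image in $w$. It still ends in $X$. The new node follows this sequence. It joins the receivers at the selected steps of the run, and it performs its own broadcasts in additional steps with no receivers. The old nodes behave as before and the new node ends in $X$, so the final configuration is in $T$.
\end{proof}

Fix a basis $B$ of $W$. Let $D$ be the finite set consisting of the empty word $\varepsilon$ and all suffixes of words occurring in $B$. For $O\subseteq D$ put
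\[
X_O=\up\{b : (b,z)\in B \text{ for some } z\in O\}.
\]
We think of $O$ as a promise that each of its words will embed in the rest of the trace. Under this promise, any number of nodes with states in $X_O$ can finish by listening.

For $O,O'\subseteq D$ and $m\in M$, write $O\sqsubseteq mO'$ if every $z\in O$ satisfies $z\sqsubseteq mz'$ for some $z'\in O'$. A word $z$ that already embeds in a word of $O'$ imposes no condition on $m$. Any other $z$ must have the form $az''$, where $z''$ embeds in a word of $O'$, and it then imposes $a\le m$. So the set of messages $m$ with $O\sqsubseteq mO'$ is, effectively, either empty or the set of common upper bounds of a finite set $K$.

The algorithm works with \emph{items} $(t,C,O)$, where $t\in S^p$, $C$ is a finite multiset of states, and $O\subseteq D$. We compare the tuples componentwise, the multisets by the multiset order, and the sets $O$ by equality. This is a decidable wqo. For an item $(t',C',O')$, let $\Back(t',C',O')$ be the finite set of items $(t,C,O)$ produced by all the following choices.
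\begin{enumerate}
\item Choose $O\subseteq D$.
\item Choose $C''=C'$, or $C''=C'+b$ with $b$ in the basis of $X_{O'}$.
\item On the nodes of $t'+C''$, consider the configurations that have a step to a configuration above $t'+C''$, with a message $m$ such that $O\sqsubseteq mO'$. Choose an element of their basis, as computed by Lemma~\ref{lem:step}. Let $t$ list its states on the nodes of $t'$, and let $C$ collect its other states.
\end{enumerate}

\begin{algorithm}[h]
\caption{Predecessors of a cube under reconfiguration semantics}\label{alg}
\begin{algorithmic}[1]
\State \textbf{Input:} an effective process $P$ and a cube $T=[t^*\mid X]$
\State \textbf{Output:} a counting set equal to $\pre^*(T)$
\State Compute $B$ and $D$ \Comment{Lemma~\ref{lem:W}}
\State $I:=\{(t^*,\emptyset,\{\varepsilon\})\}$
\While{there are $\iota'\in I$ and $\iota\in\Back(\iota')$ such that $\iota$ is above no item of $I$}
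  \State $I:=I\cup\{\iota\}$
\EndWhile
\State \textbf{return} $\bigcup_{(t,C,O)\in I}\,[\,t+C\mid X_O\,]$
\end{algorithmic}
\end{algorithm}

No item inserted by Algorithm~\ref{alg} is above an earlier one. Since items form a wqo, the algorithm terminates. In the next two lemmas, $I$ denotes the final set of items.

\begin{lemma}\label{lem:sound}
Let $(t,C,O)\in I$. Every configuration in $[t+C\mid X_O]$ has a run into $T$ whose trace $w$ satisfies $z\sqsubseteq w$ for all $z\in O$.
\end{lemma}

\begin{proof}
We use induction on the order of insertion. For each item it suffices to treat a configuration $\gamma$ that consists only of the nodes covering $t+C$. Indeed, any further node has a state $s\in X_O$. Then $(s,z)\in W$ for some $z\in O$, and hence $(s,w)\in W$. So Lemma~\ref{lem:listen} adds the further nodes one at a time and preserves the condition on the trace.

For the first item, $\gamma\in T$ and the empty run will do. Any other item belongs to $\Back(t',C',O')$ for an earlier item $(t',C',O')$. Then $\gamma$ has a step to a configuration $\gamma'$ above $t'+C''$, with a message $m$ such that $O\sqsubseteq mO'$. For either choice of $C''$ we have $\gamma'\in[t'+C'\mid X_{O'}]$. By induction, $\gamma'$ has a run into $T$ with a trace $w'$ in which all words of $O'$ embed. Every $z\in O$ now satisfies $z\sqsubseteq mz'\sqsubseteq mw'$ for some $z'\in O'$.
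\end{proof}

\begin{lemma}\label{lem:complete}
Every configuration in $\pre^*(T)$ lies in $[t+C\mid X_O]$ for some $(t,C,O)\in I$.
\end{lemma}

\begin{proof}
Let $\gamma_0\xrightarrow{m_1}\cdots\xrightarrow{m_n}\gamma_n\in T$. Mark $p$ nodes that witness $\gamma_n\in T$. Let $t^j$ be the tuple of their states in $\gamma_j$, let $C_j$ be the multiset of the other states of $\gamma_j$, and put
\[
O_j=\{z\in D : z\sqsubseteq m_{j+1}\cdots m_n\}.
\]
We first note two facts.
\begin{itemize}
\item[(a)] Every state $s$ of $C_j$ lies in $X_{O_j}$. The remaining transitions of its node show that $(s,m_{j+1}\cdots m_n)\in W$. This pair is above some $(b,z)\in B$, and then $z\in O_j$ and $b\le s$.
\item[(b)] We have $O_{j-1}\sqsubseteq m_jO_j$. A word of $O_{j-1}$ that is not in $O_j$ has the form $az$ with $a\le m_j$ and $z\sqsubseteq m_{j+1}\cdots m_n$. Here $z\in O_j$, because $D$ is closed under suffixes.
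\end{itemize}

We show by downward induction that $(t^j,C_j,O_j)$ is above an item of $I$. For $j=n$ it is above $(t^*,\emptyset,\{\varepsilon\})$. Suppose that $j\ge1$ and that it is above $(t',C',O_j)\in I$. Select unmarked nodes of $\gamma_j$ that cover $C'$. If the sender of step $j$ is marked or selected, put $C''=C'$. Otherwise select the sender too, and put $C''=C'+b$, where $b$ is a basis element of $X_{O_j}$ below the state of the sender in $\gamma_j$. Such a $b$ exists by (a).

The restriction of step $j$ to the marked and selected nodes is a step, and it ends above $t'+C''$. By (b), the set $\Back(t',C',O_j)$ therefore contains an item below $(t^{j-1},C_{j-1},O_{j-1})$. As the loop has terminated, that item is above an item of $I$. This completes the induction.

For $j=0$ we get an item $(t,C,O_0)\in I$ such that the marked nodes of $\gamma_0$ cover $t$ and some unmarked nodes cover $C$. All remaining nodes are unmarked, so their states are in $X_{O_0}$ by (a).
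\end{proof}

Together these lemmas give our first main result.

\begin{theorem}\label{thm:counting}
For every effective process $P$ and every counting set $T$, the set $\pre^*(T)$ in $\RBN(P)$ is a counting set, and it can be computed from $P$ and $T$. In particular, it is decidable whether some initial configuration can reach $T$.
\end{theorem}

\begin{proof}
Apply Algorithm~\ref{alg} to each cube of $T$ and take the union. The result is correct by Lemmas~\ref{lem:sound} and~\ref{lem:complete}. A cube $[t\mid X]$ contains an initial configuration if and only if every $\up t_i$ meets $S_0$.
\end{proof}

Since the whole set $\pre^*(T)$ is computed, we also learn which network sizes succeed.

\begin{corollary}\label{cor:cutoff}
Let $P$ be effective with $S_0=\{a_1,\dots,a_r\}$, and let $T$ be a counting set. Call a nonzero vector $n\in\mathbb N^r$ \emph{good} if the configuration with $n_i$ nodes in state $a_i$, for each $i$, can reach $T$ in $\RBN(P)$. One can compute a number $c$ such that $n$ is good if and only if $(\min(n_i,c))_{i\le r}$ is good. It is decidable whether some vector, or every vector, of a given Presburger set is good.
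\end{corollary}

\begin{proof}
Let $c$ exceed the length of every tuple in the computed description of $\pre^*(T)$. Consider one of its cubes $[t\mid X]$, and a configuration in this cube with at least $c$ nodes in state $a_i$. One of these nodes is not used to cover $t$. So that node can be removed without leaving the cube. Also $a_i\in X$, so another node in state $a_i$ can be added. This proves the first claim. By testing the vectors in $\{0,\dots,c\}^r$ we obtain a Presburger formula for the good vectors, which gives the second claim.
\end{proof}

For example, the constraint $n_1=1$ describes networks with a unique leader.

\section{Coverability problem for partially reconfigurable topologies}

We now restrict which links exist and which of them can be reconfigured. For a fixed class $\cC$ of topologies, \emph{coverability over $\cC$} is the following problem. Given a complete effective process and a state $s$, does some initial configuration on a topology in $\cC$ reach a configuration in which some node has a state above $s$?

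Completeness is the usual convention for static links \cite{BBM21}. Without it an added neighbour could block a broadcast, so it is also needed for the compatibility lemma in \cite{Bal18}. If all links are reconfigurable it is no restriction, since adding the loops $s\xrightarrow{??m}s$ does not change the steps of the network.

\begin{definition}
Let $v$ be a node of degree two whose neighbours are not adjacent. \emph{Smoothing} $v$ replaces $v$ and its two links by one link between its neighbours. The new link is static if both old links were static, and reconfigurable otherwise. A nonempty class of topologies is \emph{closed} if it is closed under isomorphism, deletion of nodes, deletion of links, and smoothing.
\end{definition}

Paths are always simple, and they may use links of both kinds. A class has \emph{bounded paths} if there is a common bound on the length of the paths in its members. A \emph{reconfigurable tree} is a tree all of whose links are reconfigurable. We treat the two decidable cases first.

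\subsection{Classes containing all reconfigurable trees}

\begin{lemma}\label{lem:trees}
If $\cC$ contains all reconfigurable trees, then a state is coverable over $\cC$ if and only if it is coverable in $\RBN(P)$. Hence coverability over $\cC$ is decidable.
\end{lemma}

\begin{proof}
A run on any topology is also a run of $\RBN(P)$. Conversely, fix a run of $\RBN(P)$ from an initial configuration. We show by induction on $j$ that every state present after $j$ steps can be reached at the root of some reconfigurable tree. For an initial state, take a single node. If the state arises by a broadcast from $s$, take the tree for $s$ and let its root broadcast to nobody. If it arises by a reception in state $s$ from a sender in state $s'$, take disjoint trees for $s$ and $s'$ and join their roots by a reconfigurable link. Run the two trees separately, and then let the second root broadcast to the first root only.

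Decidability follows from Theorem~\ref{thm:counting}.
\end{proof}

\subsection{Classes with bounded paths}

Write $\gamma\preceq\delta$ if there is an injection $f$ from the nodes of $\gamma$ to the nodes of $\delta$ that preserves links, their kinds and non-links, and satisfies $\gamma(v)\le\delta(f(v))$ for all $v$. We use Ding's theorem \cite{Ding92}: graphs with paths of bounded length, whose nodes are labelled in a wqo, are well-quasi-ordered by the labelled induced subgraph relation.

\begin{lemma}\label{lem:bounded}
If $\cC$ is closed and has bounded paths, then coverability over $\cC$ is decidable.
\end{lemma}

\begin{proof}
Let $\ell$ bound the length of paths in $\cC$. Encode a configuration as a labelled graph by adding, for each link, a new node adjacent to both its ends. Label this node by the kind of the link, using two new labels that are incomparable with each other and with all states. If the paths of the topology have length at most $\ell$, those of the encoding have length at most $2\ell+2$. An induced embedding of encodings yields $\preceq$. By Ding's theorem, $\preceq$ is thus a wqo on the configurations with paths of length at most $\ell$.

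In particular, among the topologies with this bound, those outside $\cC$ form an upward-closed set with a finite basis. So membership in the fixed class $\cC$ is decidable.

We verify the hypotheses of Theorem~\ref{thm:wsts} for configurations over $\cC$. Let $f$ witness $\gamma\preceq\delta$, and consider a step from $\gamma$ with sender $v$ and receivers $Z$. By (B) and (R), the nodes $f(v)$ and $f(Z)$ can imitate it. Any other static neighbour of $f(v)$ lies outside the image of $f$, and it can receive the message by completeness. After the two steps, $f$ still witnesses $\preceq$.

Next, suppose that $\delta\to\delta'$ and $\gamma\preceq\delta'$. Restricting this step to the image of $\gamma$ and the sender gives a step on a topology in $\cC$. So a basis of $\pre(\up\gamma)$ can be computed as follows. List $\gamma$ and all its extensions by one node whose topology is in $\cC$ and whose new state is in the basis of $S$. Apply Lemma~\ref{lem:step} with $K=\emptyset$ to each of them, and take the union of the results.

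Theorem~\ref{thm:wsts}, applied to a single node in state $s$, now gives a basis of the configurations that can cover $s$. A basis element is below an initial configuration if and only if each of its states is below an initial state, and this is decidable.
\end{proof}

\subsection{The remaining classes}

In this subsection $\cC$ is a closed class that has unbounded paths and omits some reconfigurable tree. We reduce the halting problem to coverability over $\cC$.

The tape of a Turing machine will be laid out along a path. A node cannot check that it has only two neighbours taking part, because a third one may stay disconnected during any check. So we do not try to prevent interference. Instead, every tape cell must show that a certain tree is attached to it, and this tree is chosen as large as $\cC$ permits. An interfering neighbour then exhibits a larger structure, which $\cC$ allows only boundedly often along a path. If the machine is simulated sufficiently many times in a row, one of the simulations must be undisturbed.

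Let $B_j$ be the rooted binomial tree with all links reconfigurable. That is, $B_0$ is a single node, and $B_{j+1}$ is obtained by linking the roots of two disjoint copies of $B_j$ and keeping the first root as the root. The children of the root of $B_j$ are the roots of copies of $B_0,\dots,B_{j-1}$. By induction on its height, every reconfigurable tree is therefore a subgraph of $B_j$ for all large $j$. Copies of $B_j$ in a topology are subgraphs, not necessarily induced.

A \emph{$j$-comb with $n$ teeth} consists of $n$ disjoint copies of $B_j$ and a path, the \emph{spine}, whose nodes are their roots. The comb is \emph{static} or \emph{reconfigurable} if all links of the spine are of that kind.

\begin{lemma}\label{lem:comb}
Let a topology in $\cC$ contain a path and $n$ disjoint copies of $B_j$, each meeting the path exactly in its root.
\begin{enumerate}
\item If the path has a reconfigurable link between any two consecutive roots, then $\cC$ contains the reconfigurable $j$-comb with $n$ teeth.
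\item If $n\ge h^2$, then $\cC$ contains the static or the reconfigurable $j$-comb with $h$ teeth.
\end{enumerate}
\end{lemma}

\begin{proof}
Select some of the copies. Delete everything except these copies and the part of the path between the first and last selected roots. What remains is a tree, so we can smooth all nodes of the path other than the selected roots. This gives a comb in $\cC$. A link of its spine is static exactly when it comes from a subpath with only static links.

For the first claim, select all copies. For the second, split the first $h^2$ roots into $h$ consecutive groups of size $h$. If the subpath spanned by some group has only static links, select that group. Otherwise select the first root of each group.
\end{proof}

Call a pair $(j,\kappa)$, where $\kappa$ is ``static'' or ``reconfigurable'', \emph{abundant} if $\cC$ contains the $j$-combs of kind $\kappa$ with any number of teeth. Since $\cC$ has unbounded paths, Lemma~\ref{lem:comb}(2) shows that some pair $(0,\kappa)$ is abundant. Since $\cC$ omits $B_j$ for all large $j$, only finitely many pairs are abundant. Order the pairs lexicographically, with static before reconfigurable, and let $(k,\kappa)$ be the greatest abundant pair. There is then a number $h\ge2$ such that
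\begin{itemize}
\item[(C1)] $\cC$ contains neither the static nor the reconfigurable $(k+1)$-comb with $h$ teeth;
\item[(C2)] if $\kappa$ is static, $\cC$ does not contain the reconfigurable $k$-comb with $h$ teeth.
\end{itemize}
Put $N=h^2+h$. The constants $k$, $\kappa$ and $N$ depend only on $\cC$.

Let $\cM$ be a deterministic Turing machine with tape positions $0,1,2,\dots$, started at position $0$ of a blank tape in a non-halting state. We assume that it moves at every step, never falls off the tape, and enters its halting state only by moving right to a position not visited before. Halting is undecidable for such machines.

We define a process $P_\cM$. Its initial states are the \emph{roles} $(i,c,x)$, where $i\in\{1,\dots,N\}$ is a \emph{stage}, $c\in\mathbb Z/3\mathbb Z$ is a \emph{colour}, and $x$ is a node of $B_k$. A node keeps its role forever. It is a \emph{cell} if $x$ is the root of $B_k$, and a \emph{helper} otherwise. Each cell role of colour $0$ has a second version, called a \emph{starter}. There is also a \emph{dead} state, which has no broadcasts and is never left. The rules follow. Messages to which no rule applies are ignored.
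\begin{enumerate}
\item \emph{Certification.} A node with role $(i,c,x)$ first waits until it has received $\msg{ok}(i,c,y)$ for every child $y$ of $x$. A helper then broadcasts $\msg{warn}$, broadcasts $\msg{ok}(i,c,x)$, and stops.

\item \emph{Activation.} After certification, a cell waits for its \emph{trigger}. For a cell that is not a starter this is $\msg{hello}(i,c-1)$. For a starter with $i>1$ it is $\msg{done}(i-1)$. Starters of stage $1$ need no trigger. Next, if $\kappa$ is reconfigurable, the cell broadcasts $\msg{warn}$. It then broadcasts $\msg{hello}(i,c)$ and thereby becomes \emph{active}. An active cell stores a tape symbol, initially blank. On becoming active, a starter holds the head of $\cM$ in its initial control state.

\item \emph{Simulation.} A cell holding the head can perform the next move of $\cM$. It rewrites its symbol, gives up the head, and broadcasts $\msg{head}(i,c,d,q)$, where $d=\pm1$ is the direction and $q$ is the new control state. An active cell of stage $i$ and colour $c+d$ that does not hold the head \emph{accepts} this message on receiving it, and takes the head in state $q$. There are three restrictions.
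\begin{itemize}
\item A starter accepts only messages with $d=-1$.
\item The first message accepted by any other cell must have $d=+1$.
\item A message with the halting state is accepted only by a cell that has never held the head. This cell accepts nothing more, broadcasts $\msg{done}(i)$, and stops.
\end{itemize}

\item \emph{Death.} A node dies when it receives $\msg{warn}$. A cell of stage $i$ dies when it receives the same message $\msg{hello}(i,c')$ for the second time. This rule applies from the beginning of the run and overrides the others.
\end{enumerate}
The process $P_\cM$ is finite-state and complete, and it is computable from $\cM$. All broadcasts of $\msg{done}(N)$ lead to one state $s_f$, which is not entered in any other way.

\begin{lemma}\label{lem:halts}
If $\cM$ halts, then $s_f$ is coverable over $\cC$.
\end{lemma}

\begin{proof}
Suppose that $\cM$ halts at position $\ell$, so that it uses only the positions $0,\dots,\ell$. The class $\cC$ contains the $k$-comb of kind $\kappa$ with $N(\ell+1)$ teeth. Divide its spine into $N$ consecutive blocks $v_0,\dots,v_\ell$. In block $i$, make $v_j$ a cell of stage $i$ and colour $j\bmod 3$, with $v_0$ the only starter. Give the other nodes of each copy of $B_k$ the matching helper roles.

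Deliver $\msg{warn}$ to nobody, and deliver each $\msg{ok}$ only to the parent of its sender. This is possible because the senders of these messages have only reconfigurable links. Deliver every other message exactly to the spine neighbours of its sender. No node dies, since two spine neighbours of a cell differ in stage or in colour.

First carry out all certifications from the leaves upwards. Then treat the blocks in order: activate $v_0,\dots,v_\ell$, and simulate $\cM$ until $v_\ell$ broadcasts $\msg{done}(i)$. This message triggers the next starter, and in the last block its broadcast leads to $s_f$.
\end{proof}

For the converse, fix a run of $P_\cM$ that starts in an initial configuration on a topology in $\cC$ and covers $s_f$. The first half of rule 4 has the following consequence.
\begin{quote}
$(*)$ If a node is alive after receiving a message from a node that broadcast $\msg{warn}$ earlier, then the link between them is reconfigurable.
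\end{quote}

Let $u$ be a cell of stage $i$ and colour $c$ that becomes active. Following the $\msg{ok}$ messages backwards from $u$, we find a helper with role $(i,c,x)$ for each non-root node $x$ of $B_k$. These helpers are distinct because their roles differ, and the links used are reconfigurable by $(*)$. So $u$ is the root of a copy $T(u)$ of $B_k$ whose other nodes are helpers of stage $i$ and colour $c$. Two such copies are disjoint whenever their roots differ in stage or in colour.

Now start from a cell that broadcasts $\msg{done}(N)$ and pass repeatedly to the sender of the current cell's trigger. Activation times strictly decrease, so we end at a starter of stage $1$ without repeating a node. In reverse order, the cells visited form a path $Q_1Q_2\cdots Q_N$. Each part $Q_i=v_0\cdots v_\ell$, where $\ell\ge1$ may depend on $i$, has the following properties. Its nodes are cells of stage $i$, and $v_0$ is its only starter. The cell $v_j$ has colour $j\bmod3$ and, for $j\ge1$, is triggered by $v_{j-1}$. The cell $v_\ell$ broadcasts $\msg{done}(i)$.

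A \emph{fault} in stage $i$ occurs when a node $v_j$ of $Q_i$ accepts a $\msg{head}$ message from a node $u$ that is not next to it on $Q_i$. In that case $u$ is an active cell of stage $i$, and its colour differs from that of $v_j$.

\begin{lemma}\label{lem:faultlink}
Suppose that stage $i$ has a fault. Then it has a fault along a reconfigurable link, or else $\kappa$ is static and $Q_i$ contains a reconfigurable link.
\end{lemma}

\begin{proof}
If $\kappa$ is reconfigurable, every active cell has broadcast $\msg{warn}$, and $(*)$ applies. So let $\kappa$ be static. Assume that all links of $Q_i$ are static and that all faults of stage $i$ occur along static links. We show that there is no fault at all.

Consider a fault at $v_j$ with sender $u$ and direction $+1$. Then $j\ge1$, and $u$ has the colour of $v_{j-1}$. Before accepting, $v_j$ has received the $\msg{hello}$ of $v_{j-1}$ as its trigger, and the $\msg{hello}$ of $u$ along a static link. So it is dead, which is a contradiction. Hence every message with direction $+1$ accepted by $v_j$ comes from $v_{j-1}$.

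The cell $v_\ell$ accepts a message. If $v_j$ with $j\ge1$ accepts a message, then the first one it accepts has direction $+1$ and so comes from $v_{j-1}$. If $j\ge2$, then $v_{j-1}$ must itself have accepted a message. By downward induction, for every $j<\ell$ the cell $v_{j+1}$ accepts a message from $v_j$. In particular, $v_j$ is alive after the $\msg{hello}$ of $v_{j+1}$.

Finally, consider a fault at $v_j$ with sender $u$ and direction $-1$. We have $j<\ell$, because $v_\ell$ accepts only one message, and that one has direction $+1$. The cells $u$ and $v_{j+1}$ are distinct, have the same colour, and are joined to $v_j$ by static links. So $v_j$ is dead after the later of their two $\msg{hello}$ messages. But it is alive after that of $v_{j+1}$, as just shown. It is also alive after that of $u$, since it accepts a message from $u$. This is again a contradiction.
\end{proof}

\begin{lemma}\label{lem:fault}
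Suppose that stage $i$ has a fault. Then there is a path $Q_i'$ from $v_0$ to $v_\ell$, using only nodes of $Q_i$, such that at least one of the following holds.
\begin{itemize}
\item[(a)] Some copy of $B_{k+1}$, made of nodes of stage $i$, meets $Q_i'$ exactly in its root.
\item[(b)] The kind $\kappa$ is static, and $Q_i'$ contains a reconfigurable link.
\end{itemize}
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:faultlink}, either (b) holds with $Q_i'=Q_i$, or there is a fault along a reconfigurable link $v_ju$. Assume the latter.

If $u$ is not on $Q_i$, take $Q_i'=Q_i$. The trees $T(v_j)$ and $T(u)$ are disjoint, as their roots have different colours. With the link $v_ju$ they form a copy of $B_{k+1}$ rooted at $v_j$. Its other nodes are $u$ and helpers, so (a) holds.

If $u$ is on $Q_i$, the link of the fault is a chord $v_av_b$ with $b\ge a+2$. Take $Q_i'=v_0\cdots v_av_b\cdots v_\ell$. If $\kappa$ is static, (b) holds. If $\kappa$ is reconfigurable, then the link $v_av_{a+1}$ is reconfigurable by $(*)$, because $v_a$ triggers $v_{a+1}$. Since $v_{a+1}$ is not on $Q_i'$, this link together with $T(v_a)$ and $T(v_{a+1})$ gives (a).
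\end{proof}

\begin{lemma}\label{lem:covers}
If $s_f$ is coverable over $\cC$, then $\cM$ halts.
\end{lemma}

\begin{proof}
Suppose first that every stage of the fixed run has a fault. Different stages have disjoint sets of nodes, and $Q_i'$ has the same ends as $Q_i$. So $Q_1'\cdots Q_N'$ is a path. If at least $h^2$ stages satisfy (a), then Lemma~\ref{lem:comb}(2) contradicts (C1). Otherwise at least $h$ stages satisfy (b), and $\kappa$ is static. Choose $h$ such stages, and in each take the tree $T(v_0)$ of its starter. Between two consecutive roots the path contains the whole of one of the chosen paths $Q_i'$, and hence a reconfigurable link. Now Lemma~\ref{lem:comb}(1) contradicts (C2).

So some stage $i$ has no fault. Among the nodes of $Q_i$, only $v_0$ obtains the head without accepting a message, and it does so once. No node of $Q_i$ accepts a message from outside $Q_i$. By the colours and the absence of faults, a message sent by $v_j$ with direction $d$ is accepted by no node of $Q_i$ other than $v_{j+d}$. Thus at most one node of $Q_i$ holds the head at any time. By induction on the number of moves, the moves made on $Q_i$ form an initial part of the computation of $\cM$, with $v_j$ storing position $j$. Since $v_\ell$ accepts the halting state, $\cM$ halts.
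\end{proof}

We can now state the classification.

\begin{theorem}\label{thm:class}
Let $\cC$ be a closed class of topologies. If $\cC$ has bounded paths or contains all reconfigurable trees, then coverability over $\cC$ is decidable for complete effective processes. Otherwise it is undecidable, even for complete finite-state processes.
\end{theorem}

\begin{proof}
The first statement combines Lemmas~\ref{lem:trees} and~\ref{lem:bounded}. For the second, Lemmas~\ref{lem:halts} and~\ref{lem:covers} show that $\cM\mapsto(P_\cM,s_f)$ is a reduction from the halting problem.
\end{proof}

\begin{corollary}
Let $\mathcal G$ be a nonempty class of graphs closed under topological minors, and declare all links reconfigurable. Coverability over $\mathcal G$ is undecidable if and only if $\mathcal G$ contains all paths but not all trees.
\end{corollary}

\begin{proof}
The resulting class of topologies is closed, and it has unbounded paths if and only if $\mathcal G$ contains all paths.
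\end{proof}

For example, with all links reconfigurable, coverability is decidable on forests and on planar graphs. It is undecidable on graphs of degree at most $d$ for each $d\ge2$, and on graphs of pathwidth at most $w$ for each $w\ge1$. Theorem~\ref{thm:class} also applies to mixed classes. For each $r$, it gives undecidability when every path contains at most $r$ reconfigurable links.

Some closure assumption is necessary. The static cliques have unbounded paths and no reconfigurable links, and yet coverability over them is decidable \cite{DSZ11,Bal18}.

\section{Conclusion}

We have extended the decidability of coverability in reconfigurable well-structured broadcast networks to the computation of all predecessors of a counting set, for effective processes with well-quasi-ordered messages. The proof rests on the fact that finitely many words describe what any node needs to hear in order to reach its target. We have also determined, for complete processes and every closed class of topologies with static and reconfigurable links, whether coverability is decidable. We leave open the classification of classes that are closed under subgraphs but not under smoothing, and the complexity of the counting problem for specific processes such as vector addition systems.

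\end{document}
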